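# Linnik's problem for trimmed means

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which distributions $F$ the tails of a trimmed mean are equivalent to normal tails in the whole zone $x=o(\sqrt n)$. If the trimmed fractions tend to zero, this happens exactly when $F$ is normal and the trimming numbers satisfy $k_n+m_n=O(\log^2n)$ and $|k_n-m_n|=O(\log^{3/2}n)$. If the fractions are fixed, it never happens for the normal law, but it does for an infinite-dimensional family of other laws. The part of $F$ between the trimming points can be prescribed freely, subject to smoothness at its ends and two explicit inequalities. It then has exactly one local continuation for which the whole zone is normal.

**Mathematics Subject Classification (2010):** 62G30, 60F10, 62E10, 62E20.

## 1. Introduction and main results

Consider independent random variables $X_1,X_2,\dots$ with distribution function $F$ and left-continuous quantile function $Q=F^{-1}$. We take $X_i=Q(U_i)$, where the $U_i$ are independent and uniform on $(0,1)$, and write $X_{1:n}\le\dots\le X_{n:n}$ for the order statistics. Given integers $k_n,m_n\ge1$ with $k_n+m_n<n$, put
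$$
T_n=\frac1n\sum_{i=k_n+1}^{n-m_n}X_{i:n},\qquad \alpha_n=\frac{k_n}n,\qquad \beta_n=\frac{m_n}n .
$$
With $w_{a,b}(x)=a\vee(x\wedge b)$, the usual normalization is
$$
\mu_n=\int_{\alpha_n}^{1-\beta_n}Q(u)\,du,\qquad \sigma_n^2=\operatorname{Var}w_{Q(\alpha_n),Q(1-\beta_n)}(X_1),\qquad Z_n=\frac{\sqrt n\,(T_n-\mu_n)}{\sigma_n}.
$$
We assume that $\sigma_n>0$ for large $n$. Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. Our subject is the range of $x\ge 0$ in which
$$
\frac{\mathbf P(Z_n>x)}{\bar\Phi(x)}\to1,\qquad \frac{\mathbf P(Z_n<-x)}{\bar\Phi(x)}\to1 . \tag{1.1}
$$

For bounded $x$ this is asymptotic normality. Criteria for it are due to Stigler (1973), Csörgő, Haeusler and Mason (1988) and Griffin and Pruitt (1989). Gribkova (2016) proved (1.1) for $x\le c\sqrt{\log n}$, both for intermediate trimming ($\alpha_n\vee\beta_n\to0$) and for heavy trimming (positive limiting fractions). For heavy trimming, Callaert, Vandemaele and Veraverbeke (1982) and Gribkova (2017) reached the zone $o(n^{1/6})$. The latter paper needs only that $Q$ be Lipschitz near the trimming points. For intermediate trimming, Oliveira, Orenstein and Rico (2025) obtained narrower zones of power width under moment conditions, with centering at $\mathbf EX_1$. Logarithmic large deviation asymptotics for trimmed means go back to Groeneboom, Oosterhoff and Ruymgaart (1979), and saddlepoint approximations to Helmers, Jing, Qin and Zhou (2004).

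For untrimmed sums, Linnik showed that (1.1) can hold in all the zones $[0,n^r]$, $r<1/2$, only if the summands are normal (Ibragimov and Linnik, 1971, Chapter 9). We ask which laws play this role for the trimmed mean. We have not found the question in the literature.

Say that $T_n$ has a **full zone** if (1.1) holds uniformly in $0\le x\le\varepsilon_n\sqrt n$ for every sequence $\varepsilon_n\to0$. Our first result concerns vanishing trimming and assumes nothing about $F$.

**Theorem 1.1.** *Let $\alpha_n\vee\beta_n\to0$. Then $T_n$ has a full zone if and only if $F$ is a normal law and*
$$
k_n+m_n=O(\log^2n),\qquad |k_n-m_n|=O(\log^{3/2}n). \tag{1.2}
$$

The answer is different for heavy trimming. Suppose that
$$
k_n=\alpha n+O(1),\qquad m_n=\beta n+O(1),\qquad \alpha,\beta>0,\quad \alpha+\beta<1. \tag{1.3}
$$
A **core** is a non-constant, nondecreasing, left-continuous function $q$ on $[\alpha,1-\beta]$ that is $C^2$ on $[\alpha,\alpha+\delta]$ and on $[1-\beta-\delta,1-\beta]$ for some $\delta>0$. A law $F$ *has core $q$* if $Q=q$ on $(\alpha,1-\beta]$.

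Put $a_0=q(\alpha)$, $b_0=q(1-\beta)$ and $\mu=\int_\alpha^{1-\beta}q$. Let $\omega_0$, $\sigma^2$ and $\kappa$ be the mean, variance and third central moment of $q(w_{\alpha,1-\beta}(U_1))$. Define
$$
A=\alpha(\omega_0-a_0),\qquad B=\beta(b_0-\omega_0),\qquad d_+=A^2q'(\alpha)-\frac\kappa3,\qquad d_-=B^2q'(1-\beta)+\frac\kappa3 .
$$
Note that $A,B>0$.

**Theorem 1.2.** *Assume (1.3), and let $q$ be a core.*

*(a) If $T_n$ has a full zone under two laws with core $q$, then their quantile functions agree in a neighborhood of $[\alpha,1-\beta]$.*

*(b) If $d_+>0$ and $d_->0$, such a law exists. Its quantile function $Q_*$ is continuous at $\alpha$ and $1-\beta$, is $C^1$ on either side of these points, and satisfies*
$$
Q_*'(\alpha-)=d_-/A^2,\qquad Q_*'((1-\beta)+)=d_+/B^2 . \tag{1.4}
$$
*Whenever $Q=Q_*$ in a neighborhood of $[\alpha,1-\beta]$, there is $c>0$ such that both ratios in (1.1) equal $1+O((1+x)/\sqrt n)$, uniformly in $0\le x\le c\sqrt n$.*

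*(c) If $d_+<0$ or $d_-<0$, no law with core $q$ gives a full zone.*

**Remark 1.1.** If $\alpha=\beta$ and $q$ is symmetric, then $\kappa=0$, so (b) applies as soon as $q'(\alpha)>0$. Thus the middle of a uniform, Cauchy or normal law can be continued so as to give a full zone, and the far tails remain arbitrary.

The reason is that an upward deviation pushes the upper trimming point beyond $1-\beta$. It therefore involves a part of $Q$ that enters neither $\mu$ nor $\sigma$, and that part can be chosen to cancel the whole Cramér series. Relations (1.4) cancel its first term. They are one-sided versions of the vanishing of the third cumulant in the Edgeworth expansion of Gribkova and Helmers (2006). We do not decide existence when $d_+\wedge d_-=0$, and we do not treat central parts that are rough at their ends.

The right continuation of a normal core is not the normal one.

**Theorem 1.3.** *Assume (1.3). If $F$ is normal, then $T_n$ does not have a full zone.*

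Finally, in contrast with Linnik's theorem, no single zone $[0,\varepsilon_n\sqrt n\,]$ forces normality in Theorem 1.1. It does not even force a finite moment.

**Theorem 1.4.** *There is a symmetric law with $\mathbf E|X_1|^p=\infty$ for all $p>0$ and the following property. For every $\varepsilon_n\to0$ there are $k_n=m_n\to\infty$ with $k_n/n\to0$ such that (1.1) holds uniformly in $0\le x\le\varepsilon_n\sqrt n$.*

Section 2 contains the auxiliary results, and the theorems are proved in Section 3.

## 2. On the method

We combine the Winsorization identity of Gribkova (2016, Lemma 2.1) and Gribkova and Helmers (2014) with Cramér's change of measure. The Winsorization levels are taken to be quantiles of the *changed* measure.

Write $k=k_n$, $m=m_n$ and $\gamma_n=1-\alpha_n-\beta_n$. Throughout, $n$ is large, and $c,C$ denote positive constants that do not depend on $n$, $h$ or $x$.

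**Lemma 2.1.** *For all $a\le b$,*
$$
nT_n=\sum_{i=1}^nw_{a,b}(X_i)-ka-mb-\rho^-(a)+\rho^+(b),
$$
*where*
$$
\rho^-(a)=\sum_{i\le k}(X_{i:n}-a)^++\sum_{i>k}(a-X_{i:n})^+,\qquad
\rho^+(b)=\sum_{i>n-m}(b-X_{i:n})^++\sum_{i\le n-m}(X_{i:n}-b)^+ .
$$

**Proof.** Sum the identity $w_{a,b}(x)=x+(a-x)^+-(x-b)^+$ over the order statistics. $\square$

If $a=Q(u)$ and $N=\#\{i\le n:U_i\le u\}$, then
$$
\rho^-(a)=\sum_{k\wedge N<i\le k\vee N}|X_{i:n}-a|. \tag{2.1}
$$

Let $\ell(u)=\log\frac u{1-u}$. The following condition covers both trimming regimes.

**(L)** $\alpha_n\to\alpha\ge0$ and $\beta_n\to\beta\ge0$, and there are $r_1,r_2$ with $\alpha<r_1<r_2<1-\beta$ such that $Q$ is not constant on $(r_1,r_2)$ and is a Lipschitz function of $\ell(u)$ on each of $(0,r_1]$ and $[r_2,1)$.

Normal laws satisfy (L) whenever $\alpha_n\to\alpha$, $\beta_n\to\beta$ and $\alpha+\beta<1$. Under (L),
$$
Q(r')-Q(r)\le C\,(1+\ell(r')-\ell(r)),\qquad r<r'. \tag{2.2}
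$$
Hence $\mathbf Ee^{c|X_1|}<\infty$, and $\sigma_n$ is bounded away from $0$ and $\infty$.

Fix $\tau\in(0,1)$ with $\alpha^{1-\tau}<r_1$ and $\beta^{1-\tau}<1-r_2$. Consider the box
$$
\alpha_n^{1+\tau}\le u\le\alpha_n^{1-\tau},\qquad \beta_n^{1+\tau}\le1-v\le\beta_n^{1-\tau}.
$$
For $(u,v)$ in it, put $a=Q(u)$, $b=Q(v)$, $W=w_{a,b}(X_1)$ and
$$
M=\mathbf Ee^{hW}=ue^{ha}+\int_u^ve^{hQ}+(1-v)e^{hb}.
$$
Let $\mathbf P_h$ be the measure under which the $U_i$ are independent, each with density $e^{hW}/M$. Let $\omega$ and $s^2$ be the mean and variance of $W$ under $\mathbf P_h$. We choose $u,v$ so that
$$
ue^{ha}=\alpha_nM,\qquad (1-v)e^{hb}=\beta_nM. \tag{2.3}
$$
This says that $\mathbf P_h(U_1\le u)=\alpha_n$ and $\mathbf P_h(U_1>v)=\beta_n$. For this choice, define
$$
\Lambda_n(h)=\log M-h(\alpha_na+\beta_nb),\qquad \Delta_n(h)=\Lambda_n(h)-\mu_nh-\tfrac12\sigma_n^2h^2 .
$$

**Lemma 2.2.** *Assume (L). There is $h_0>0$ such that for $|h|\le h_0$ the system (2.3) has exactly one solution in the box. Moreover, $s^2=\sigma_n^2+O(|h|)$ and*
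$$
\Lambda_n'(h)=t_n(h):=\omega-\alpha_na-\beta_nb=\frac1M\int_u^vQe^{hQ}.
$$
*The function $t_n$ is Lipschitz, $t_n(0)=\mu_n$, and $t_n'(h)=\sigma_n^2+O(|h|)$ almost everywhere.*

*If (1.3) also holds, and $\Lambda,\Delta$ are defined in the same way with $\alpha,\beta$ in place of $\alpha_n,\beta_n$, then*
$$
n\Delta_n(h)=n\Delta(h)+O(|h|). \tag{2.4}
$$

**Proof.** In the coordinates $(\log u,\log(1-v))$, system (2.3) is the fixed point equation of the map with components
$$
\log\alpha_n+\log M-ha,\qquad \log\beta_n+\log M-hb .
$$
On the box, $|W|\le|X_1|+C$, so $|\log M|\le C|h|$. Also $|a|\le C\log(1/\alpha_n)$ and $|b|\le C\log(1/\beta_n)$. Hence the box is mapped into itself for small $h$.

The function $\log M$ is $|h|$-Lipschitz in each of $a$ and $b$, and by (L) these are Lipschitz in our coordinates. So the map is a contraction with constant $C|h|$. Its fixed point is unique and Lipschitz in $h$.

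Put $M_j=\mathbf EW^je^{hW}$. Differentiating along the solution and using (2.3), we get almost everywhere
$$
M_j'=M_{j+1}+\alpha_nM(ja^{j-1}+ha^j)\,a'+\beta_nM(jb^{j-1}+hb^j)\,b',\qquad j=0,1,2 .
$$
The cases $j=0,1$ give $\Lambda_n'=t_n$ and
$$
t_n'=s^2+h\,[\beta_n(b-\omega)b'-\alpha_n(\omega-a)a'] .
$$
They also give $(\log u)'=\omega-a+h[\beta_nb'-(1-\alpha_n)a']$. Since $|a'|\le C|(\log u)'|$, it follows for small $h$ that
$$
|a'|\le C\bigl(\log(1/\alpha_n)+\beta_n|hb'|\bigr).
$$
Together with the analogous bound for $b'$, this yields $|a'|\le C\log(1/\alpha_n)$ and $|b'|\le C\log(1/\beta_n)$. As $y\log^3(1/y)$ is bounded on $(0,1)$, the derivatives $M_0',M_1',M_2'$ and the bracket in $t_n'$ are bounded. This proves the estimates for $s^2$ and $t_n'$.

Under (1.3), the two contractions differ by a translation of size $O(1/n)$. Hence their fixed points differ by $O(1/n)$, and $\Lambda_n'-\Lambda'=O(1/n)$ uniformly in $h$. The means and variances also differ by $O(1/n)$, and (2.4) follows. $\square$

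**Lemma 2.3.** *Assume (L), and put $h_x=x/(\sigma_n\sqrt n)$. There is $c>0$ such that, uniformly in $0\le x\le c\sqrt n$,*
$$
\frac{\mathbf P(\pm Z_n>x)}{\bar\Phi(x)}=\exp\Bigl\{n\min_{0\le h\le h_0}\bigl[\tfrac12\sigma_n^2(h-h_x)^2+\Delta_n(\pm h)\bigr]\Bigr\}\Bigl(1+O\Bigl(\frac{1+x}{\sqrt n}\Bigr)\Bigr). \tag{2.5}
$$
*Consequently, $T_n$ has a full zone if and only if*
$$
n\Delta_n(h_n)\to0\quad\text{for every sequence } h_n\to0. \tag{2.6}
$$

**Proof.** By symmetry it suffices to treat the upper tail. Decrease $h_0$ so that $t_n'\ge\sigma_n^2/2$. The minimum in (2.5) is then attained at the root $h$ of $t_n(h)=\mu_n+\sigma_nx/\sqrt n$, and $h=h_x(1+O(h_x))$. The exponent in (2.5) equals $x^2/2-nI$, where $I=ht_n(h)-\Lambda_n(h)$.

Put $S=\sum_i(w_{a,b}(X_i)-\omega)$ and $\rho=\rho^+(b)-\rho^-(a)$. By Lemma 2.1,
$$
\mathbf P(Z_n>x)=e^{-nI}\,\mathbf E_h[e^{-hS};\,S+\rho>0].
$$
Let $R(x)=e^{x^2/2}\bar\Phi(x)$. Both $R(x)$ and $|R'(x)/R(x)|$ are of order $1/(1+x)$. Since $hs\sqrt n=x(1+O(h))$, the Berry–Esseen theorem gives
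$$
\mathbf E_h[e^{-hS};\,S>0]=R(hs\sqrt n)+O(n^{-1/2})=R(x)\Bigl(1+O\Bigl(\frac{1+x}{\sqrt n}\Bigr)\Bigr).
$$
Thus (2.5) will follow from
$$
\mathbf E_h\bigl[e^{h|\rho|};\,|S|\le|\rho|\bigr]=O(n^{-1/2}). \tag{2.7}
$$

We first show that $\mathbf E_he^{c_0|\rho|}\le C$ for some fixed $c_0>0$. Let $g$ and $G$ be the density and distribution function of $U_1$ under $\mathbf P_h$. Since $g$ is nondecreasing, $G(r)\le rg(r)$. For $1/2\le r<r'$, (2.2) gives
$$
g(r')/g(r)\le C\bigl((1-r)/(1-r')\bigr)^{Ch},
$$
so $1-G(r)\le C(1-r)g(r)$ for $r\ge1/2$. Therefore, on all of $(0,1)$,
$$
\frac{d\,\ell(G(r))}{d\,\ell(r)}=\frac{r(1-r)g(r)}{G(r)(1-G(r))}\ge c .
$$
As $u$ stays away from $r_1$, (L) and (2.2) give $|Q(r)-a|\le C|\ell(r)-\ell(u)|$ for all $r$. The variables $V_i=G(U_i)$ are uniform under $\mathbf P_h$, and $G(u)=\alpha_n$. By (2.1), $\rho^-(a)\le C\Sigma$, where
$$
\Sigma=\sum_{k\wedge N<i\le k\vee N}|\ell(V_{i:n})-\ell(\alpha_n)|
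$$
and $N=\#\{i:V_i\le\alpha_n\}$ is binomial with mean $k$.

Condition on $N$ and put $d=|N-k|$. By Rényi's representation, the sum of the $d$ smallest of $N'$ standard exponential variables is stochastically at most $(d/N')\Gamma_d$, where $\Gamma_d$ is a sum of $d$ such variables. We apply this in two cases.

- If $N>k$, use $\ell(\alpha_n)-\ell(V)\le(1-\alpha_n)^{-1}\log(\alpha_n/V)$ for $V\le\alpha_n$, with $N'=N$.
- If $N<k$, use $\ell(V)-\ell(\alpha_n)\le\alpha_n^{-1}\log\frac{1-\alpha_n}{1-V}$ for $V>\alpha_n$, with $N'=n-N\ge n(1-\alpha_n)$.

In both cases $(1-\alpha_n)\Sigma$ is stochastically at most $d\,\Gamma_d/(N\vee k)$. Hence
$$
\mathbf E_h\bigl[e^{(1-\alpha_n)\Sigma/8}\mid N\bigr]\le\exp\{d^2/(4(N\vee k))\}.
$$
The binomial Chernoff bounds give $\mathbf P_h(d^2/(N\vee k)\ge y)\le2e^{-y/2}$, so the right-hand side has expectation at most $3$. The term $\rho^+(b)$ is handled in the same way, using $1-V_i$. This proves the exponential bound.

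Now let $\mathcal G$ be the $\sigma$-field generated by the variables $U_i\mathbf 1\{U_i\notin(r_1,r_2)\}$. Let $\mathcal A\in\mathcal G$ be the event that at least $k$ of the $U_i$ lie in $(0,r_1]$, at least $m$ lie in $[r_2,1)$, and at least $(r_2-r_1)n/2$ lie in $(r_1,r_2)$. For small $h$, Hoeffding's inequality gives $\mathbf P_h(\mathcal A^c)\le Ce^{-cn}$.

On $\mathcal A$, the variable $\rho$ is $\mathcal G$-measurable. Given $\mathcal G$, the sum $S$ is a constant plus a sum of at least $cn$ bounded i.i.d. variables whose variance is bounded below. By the Berry–Esseen theorem,
$$
\mathbf P_h(|S|\le|\rho|\mid\mathcal G)\le C(1+|\rho|)/\sqrt n\quad\text{on }\mathcal A.
$$
The exponential bound now gives (2.7), with the Cauchy–Schwarz inequality used on $\mathcal A^c$.

Finally, the exponent in (2.5) lies between $n\Delta_n(h)$ and $n\Delta_n(h_x)$. Every nonnegative null sequence arises both as $h$ and as $h_x$, for suitable $x=o(\sqrt n)$. This proves the criterion (2.6). $\square$

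The last lemma does not assume (L). If $T_n$ has a full zone, a diagonal argument gives $c\in(0,1]$ such that, for all large $n$,
$$
\tfrac12\bar\Phi(x)\le\mathbf P(\pm Z_n>x)\le2\bar\Phi(x),\qquad0\le x\le c\sqrt n . \tag{2.8}
$$

**Lemma 2.4.** *Suppose that (2.8) holds, $\mu_n\to\mu$, $\sigma_n\to\sigma>0$, and $\mathbf Ee^{hnT_n}\le e^{C|h|n}$ for small $|h|$. Then, for small $|h|$,*
$$
n^{-1}\log\mathbf Ee^{hnT_n}\to\mu h+\tfrac12\sigma^2h^2 .
$$

**Proof.** Let $0<h<c/\sigma$ and $\theta=h\sigma_n\sqrt n$. By (2.8) and integration by parts, $\mathbf E\exp\{\theta(Z_n^+\wedge c\sqrt n)\}$ is within a factor $2$ of its value for a standard normal variable. It therefore equals $\exp\{\theta^2/2+O(1)\}$.

It differs from $\mathbf Ee^{\theta Z_n}$ by at most $1+\mathbf E[e^{\theta Z_n};Z_n>c\sqrt n]$. By the Cauchy–Schwarz inequality, the last expectation is at most $e^{Chn-c^2n/4}$, which is at most $1$ for small $h$. Negative $h$ is treated in the same way. $\square$

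## 3. Proofs

### Proof of Theorem 1.1

*Step 1: a full zone forces exponential tails.* Take $c$ from (2.8), so that
$$
\mathbf P(|T_n-\mu_n|>c\sigma_n)\le2e^{-c^2n/2}. \tag{3.1}
$$
For $r\in[\beta_n,1/2]$, put $j=\lfloor c^2n/(4\log(1/r))\rfloor$. Then $j\le n/2$. Since $\beta_n\log(1/\beta_n)\to0$, also $j\ge2m$ for large $n$, uniformly in $r$.

Form two samples that share $U_{j+1},\dots,U_n$. In the first, condition $U_1,\dots,U_j$ to exceed $1-r$. In the second, condition them to be at most $1/2$. Let $T'$ and $T''$ be the two trimmed means, and let $N'(z)\ge N''(z)$ be the numbers of observations exceeding $z$. Then
$$
n(T'-T'')=\int[\psi(N'(z))-\psi(N''(z))]\,dz,\qquad\psi(N)=(N-m)^+\wedge(n-k-m).
$$
With probability at least $1/2$, at least $k$ of the shared $U_i$ are at most $1/2$. On this event, $N'(z)=N''(z)+j\le n-k$ for $Q(1/2)\le z<Q(1-r)$. For such $z$ the integrand is at least $j-m\ge j/2$, so
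$$
T'-T''\ge\frac j{2n}\,[Q(1-r)-Q(1/2)] .
$$
If the right-hand side exceeded $2c\sigma_n$, one of $|T'-\mu_n|$ and $|T''-\mu_n|$ would exceed $c\sigma_n$ with probability at least $1/4$. The probability in (3.1) would then be at least $r^j/4\ge e^{-c^2n/4}/4$, a contradiction. Hence
$$
Q(1-r)-Q(1/2)\le C\sigma_n\log(1/r),\qquad\beta_n\le r\le1/2 .
$$
In the same way, $Q(1/2)-Q(r)\le C\sigma_n\log(1/r)$ for $\alpha_n\le r\le1/2$.

The variables $[w_{Q(\alpha_n),Q(1-\beta_n)}(X_1)-Q(1/2)]/\sigma_n$ are therefore dominated in $L^2$, and they have variance one. If $\sigma_n\to\infty$ along a subsequence, they would tend to zero pointwise, which is impossible. So $\sigma_n$ is bounded.

Letting $n\to\infty$, we obtain $|Q(r)|\le C(1+|\ell(r)|)$ on $(0,1)$. Thus $\mathbf Ee^{h|X_1|}<\infty$ for small $h$. Moreover, $\mu_n\to\mathbf EX_1$ and $\sigma_n^2\to\operatorname{Var}X_1>0$.

*Step 2: $F$ is normal.* For every $y>0$,
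$$
\Bigl|nT_n-\sum_iX_i\Bigr|\le(k+m)y+\sum_i(|X_i|-y)^+ .
$$
Hence, for small $|h|$, all limit points of $n^{-1}\log\mathbf Ee^{hnT_n}$ lie between the two numbers
$$
\log\mathbf E\exp\{hX_1\pm|h|(|X_1|-y)^+\}.
$$
Letting $y\to\infty$, we see that the limit is $\log\mathbf Ee^{hX_1}$. Since $n|T_n|\le\sum|X_i|$, Lemma 2.4 applies and shows that this function is quadratic near zero. So $F$ is normal.

*Step 3: the normal law.* It remains to prove that (2.6) is equivalent to (1.2) when $F=\Phi$. Define $z_1,z_2$ by $\bar\Phi(z_1)=\alpha_n$ and $\bar\Phi(z_2)=\beta_n$. Put $z_*=z_1\wedge z_2$ and $\epsilon=\alpha_n\vee\beta_n=\bar\Phi(z_*)$.

Let $\lambda=\Phi'/\bar\Phi$. We use the classical expansion of Mills' ratio in the complex sector $|\arg z|\le\pi/4$:
$$
\lambda(z)=z+z^{-1}+O(|z|^{-3}),\qquad |z|\to\infty .
$$
Put $x_1=h-a$, $x_2=b-h$ and $\Pi=1-\bar\Phi(x_1)-\bar\Phi(x_2)$. Since $\int_u^ve^{hQ}=e^{h^2/2}\Pi$, system (2.3) is equivalent to
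$$
\frac{\bar\Phi(x_1)}{\alpha_n}=\frac\Pi{\gamma_n}\,\frac{\lambda(x_1-h)}{\lambda(x_1)},\qquad
\frac{\bar\Phi(x_2)}{\beta_n}=\frac\Pi{\gamma_n}\,\frac{\lambda(x_2+h)}{\lambda(x_2)} . \tag{3.2}
$$
At a solution,
$$
t_n(h)=\gamma_nh+\alpha_n\lambda(x_1-h)-\beta_n\lambda(x_2+h). \tag{3.3}
$$

Substitute $x_i=z_i-y_i/z_i$, and allow complex values with $|h|<z_*/10$ and $|y_i|<1$. Then $\bar\Phi(x_i)/\bar\Phi(z_i)=e^{y_i}(1+O(z_i^{-2}))$ and $\Pi/\gamma_n=1+O(\epsilon)$. So (3.2) takes the form
$$
y_1=\log(1-h/z_1)+O(z_*^{-2}),\qquad y_2=\log(1+h/z_2)+O(z_*^{-2}),
$$
where the error terms are holomorphic in $(h,y_1,y_2)$.

By Cauchy's estimates, the right-hand sides define a contraction of $\{|y_i|\le1/2\}$. Its fixed point is holomorphic in $h$ and real for real $h$. For real $|h|\le h_0$ the corresponding $(u,v)$ lies in the box, so it is the solution of Lemma 2.2.

Insert this solution in (3.3), and put
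$$
f(y)=\log(1+y)-\frac1{1+y}=-1+2y-\tfrac32y^2+\tfrac43y^3+\cdots .
$$
Throughout the disc $|h|<z_*/10$ we get
$$
t_n(h)=(\text{affine function of }h)-\frac{\alpha_n}{z_1}f\Bigl(-\frac h{z_1}\Bigr)+\frac{\beta_n}{z_2}f\Bigl(\frac h{z_2}\Bigr)+O(\epsilon z_*^{-3}).
$$
Apply Cauchy's estimates to the remainder and integrate. Since $\Delta_n(h)=O(|h|^3)$, we obtain for real $|h|\le h_0$
$$
\Delta_n(h)=c_3h^3+c_4h^4+O(\epsilon z_*^{-5}|h|^5),
$$
where
$$
c_3=\frac12\Bigl(\frac{\alpha_n}{z_1^3}-\frac{\beta_n}{z_2^3}\Bigr)+O(\epsilon z_*^{-5}),\qquad
c_4=\frac13\Bigl(\frac{\alpha_n}{z_1^4}+\frac{\beta_n}{z_2^4}\Bigr)+O(\epsilon z_*^{-6})\asymp\epsilon z_*^{-4}.
$$
By considering $\Delta_n(h)\pm\Delta_n(-h)$, we see that (2.6) holds if and only if $nc_4$ and $nc_3$ are both bounded.

Since $z_*^2\sim2\log(1/\epsilon)$, the sequence $nc_4$ is bounded exactly when $k\vee m=O(\log^2n)$. Assume this. The function $r\mapsto r/|\Phi^{-1}(r)|^3$ has derivative $(2\log n)^{-3/2}(1+o(1))$ between $\alpha_n$ and $\beta_n$. Therefore
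$$
2nc_3=(k-m)(2\log n)^{-3/2}(1+o(1))+o(1),
$$
which is bounded exactly when the second condition in (1.2) holds. The theorem is proved. $\square$

### Proof of Theorem 1.2

Replacing $Q(r)$ by $Q(w_{\alpha-\delta',1-\beta+\delta'}(r))$, for a small $\delta'>0$, does not change $\mu_n$ or $\sigma_n$ for large $n$. It changes $T_n$ only on an event of probability at most $Ce^{-cn}$. We may therefore assume that $X_1$ is bounded.

We treat the continuation to the right of $1-\beta$, which corresponds to $h\ge0$. Reflection gives the continuation to the left of $\alpha$. It interchanges $A$ with $B$, and $d_+$ with $d_-$.

*Step 1: an equation for $\bar F=1-F$.* Put
$$
\Lambda^\circ(h)=\mu h+\tfrac12\sigma^2h^2,\qquad M^\circ(h,a,z)=\exp\{\Lambda^\circ(h)+h(\alpha a+\beta z)\}.
$$
In order to use the implicit function theorem, extend $q$ in a $C^2$ manner a little to the left of $\alpha$. The equation
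$$
ue^{hq(u)}=\alpha M^\circ(h,q(u),z) \tag{3.4}
$$
defines a $C^2$ function $u=u(h,z)$ near $(0,b_0)$. It satisfies $u(0,z)=\alpha$ and, because $\omega_0=\mu+\alpha a_0+\beta b_0$, also $\partial_hu(0,b_0)=A$.

Write $a=q(u(h,z))$ and $M^\circ=M^\circ(h,a,z)$, and put $p(h,z)=\beta M^\circ e^{-hz}$. Then $p(0,z)=\beta$ and $\partial_hp(0,b_0)=-B$. Choose $\delta,\eta,h_1$ so small that $q(\alpha+\delta)<b_0-\eta$, and that
$$
\alpha\le u\le\alpha+\delta,\qquad\partial_hp<0\qquad\text{for }0\le h\le h_1,\ |z-b_0|\le\eta .
$$
We may decrease $h_1$ later.

For a law $F$ with core $q$, define
$$
D(h,z)=h^{-1}\bigl\{\mathbf Ee^{hw_{a,z}(X_1)}-M^\circ\bigr\},
$$
extended to $h=0$ by continuity. When we differentiate in $z$, the terms containing $\partial_za$ cancel by (3.4). Hence
$$
D(h,z)=D_0(h)+\int_{b_0}^ze^{hy}\,[\bar F(y)-p(h,y)]\,dy . \tag{3.5}
$$
Here
$$
D_0(h)=h^{-1}\Bigl\{ue^{ha}+\int_u^{1-\beta}e^{hq}+\beta e^{hb_0}-M^\circ\Bigr\}\Big|_{z=b_0}
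$$
depends only on the core. It is $C^2$, because $(e^{hy}-1)/h$ is an entire function.

To expand $D_0$, let $M(r)=\mathbf E\exp\{hw_{q(r),b_0}(X_1)\}$ and $\Xi(r)=\log M(r)-h(\alpha q(r)+\beta b_0)$. Then $\Xi(\alpha)=\Lambda^\circ(h)+\kappa h^3/6+O(h^4)$. For $\alpha\le r\le u=\alpha+Ah+O(h^2)$,
$$
\Xi'(r)=hq'(r)\Bigl[\frac{re^{hq(r)}}{M(r)}-\alpha\Bigr]=hq'(\alpha)(r-\alpha-Ah)+O(h^3).
$$
Integrating gives $\Xi(u)-\Lambda^\circ(h)=-d_+h^3/2+O(h^4)$. Therefore
$$
D_0(h)=-\tfrac12d_+h^2+O(h^3). \tag{3.6}
$$

Put $Y(z)=\int_{b_0}^z\bar F$. Integration by parts in (3.5) gives $e^{-hz}D(h,z)=Y(z)-J_Y(h,z)$, where
$$
J_Y(h,z)=\int_{b_0}^ze^{h(y-z)}\,[hY(y)+p(h,y)]\,dy-e^{-hz}D_0(h).
$$
So the relation $\max_{0\le h\le h_1}D(h,z)=0$ is equivalent to
$$
Y(z)=\min_{0\le h\le h_1}J_Y(h,z). \tag{3.7}
$$
For any $\eta'\le\eta$, the right-hand side of (3.7) is a contraction of $C[b_0,b_0+\eta']$, with constant $1-e^{-h_1\eta'}$. Thus (3.7) has exactly one continuous solution on each such interval, and this solution is determined by the core and $h_1$.

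*Step 2: proof of (b).* Let $d_+>0$. By (3.6), we can take $h_1$ so small that $-e^{-hb_0}D_0(h)$ has positive second derivative on $[0,h_1]$. Let $Y$ solve (3.7), and write $J=J_Y$. Then $Y(b_0)=0$. The function $\partial_hJ$ is $C^1$ in $(h,z)$, and
$$
\partial_zJ=p(h,z)+h\,[Y(z)-J(h,z)] .
$$
At $(0,b_0)$ we have $\partial_hJ=0$, $\partial_h^2J=d_+$ and $\partial_z\partial_hJ=-B$.

For $z\ge b_0$ close to $b_0$, the function $J(\cdot,z)$ is strictly convex on $[0,h_1]$. By the implicit function theorem, its minimizer is a $C^1$ function $H(z)$ with $H(b_0)=0$ and $H'(b_0)=B/d_+>0$. Hence
$$
Y'(z)=\partial_zJ(H(z),z)=p(H(z),z).
$$
This function is $C^1$, equals $\beta$ at $b_0$, and has derivative $-B^2/d_+$ there. So $F_*(z)=1-p(H(z),z)$ is strictly increasing on a right neighborhood of $b_0$. Its inverse $Q_*$ continues $q$ to the right, with the slope given in (1.4). Continue $q$ to the left by reflection.

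Now let $Q=Q_*$ near $[\alpha,1-\beta]$. After the truncation made at the start of the proof, (L) holds. Every small $h\ge0$ equals $H(z)$ for some $z$, and for this pair $D(h,z)=0$ and $\bar F(z)=p(h,z)$.

Take $u=u(h,z)$ and $v=F(z)$. Then $M=M^\circ$, $ue^{ha}=\alpha M$ and $(1-v)e^{hz}=\beta M$. This is (2.3) for the fractions $\alpha,\beta$, so
$$
\Lambda(h)=\log M^\circ-h(\alpha a+\beta z)=\Lambda^\circ(h).
$$
The same holds for small negative $h$. Thus $\Delta=0$ near zero, and (2.4) gives $n\Delta_n(h)=O(|h|)$. The exponent in (2.5) is then $O(x/\sqrt n)$, which proves (b).

*Step 3: proof of (a) and (c).* Let $F$ have core $q$ and give a full zone. Then $T_n$ is asymptotically normal. By Stigler (1973), a trimmed mean with fixed fractions is asymptotically normal only if $Q$ is continuous at $\alpha$ and $1-\beta$. (The $O(1)$ terms in (1.3) change $T_n$ only by $O(1/n)$.) Hence $\mu_n\to\mu$ and $\sigma_n\to\sigma$. After decreasing $h_1$, Lemma 2.4 gives
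$$
n^{-1}\log\mathbf Ee^{hnT_n}\to\Lambda^\circ(h),\qquad|h|\le h_1 . \tag{3.8}
$$

**Claim 1.** *$D(h,z)\le0$ for $0\le h\le h_1$ and $|z-b_0|\le\eta$.*

Fix $h>0$ and $z$, and now let $M(r)=\mathbf E\exp\{hw_{q(r),z}(X_1)\}$. If $h_1$ is small, the intermediate value theorem gives $r\in[\alpha,\alpha+\delta]$ with $re^{hq(r)}=\alpha M(r)$.

Change the measure with density $\exp\{hw_{q(r),z}(X_i)\}/M(r)$ in each coordinate. The number of $U_i\le r$ is then binomial with parameters $n$ and $\alpha$. By (2.1), $\rho^-(q(r))$ has expectation $O(\sqrt n)$. Lemma 2.1, the bound $\rho^+\ge0$ and Jensen's inequality give
$$
\mathbf Ee^{hnT_n}\ge M(r)^n\exp\{-hn(\alpha q(r)+\beta z)-O(\sqrt n)\}.
$$
By (3.8), $M(r)\le M^\circ(h,q(r),z)$.

The function $y\mapsto M(y)-M^\circ(h,q(y),z)$ on $[\alpha,\alpha+\delta]$ has derivative
$$
hq'(y)\,\bigl[ye^{hq(y)}-\alpha M^\circ(h,q(y),z)\bigr].
$$
The bracket changes sign once, from minus to plus, at $y=u(h,z)$. So the minimum of this function is $hD(h,z)$, and it is nonpositive. This proves Claim 1. Together with (3.6), it proves (c).

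**Claim 2.** *For each $\eta'\in(0,\eta]$ and all sufficiently small $h>0$, the function $D(h,\cdot)$ has a zero in $[b_0,b_0+\eta']$.*

Since $Q$ is continuous at $1-\beta$, the event $|X_{n-m:n}-b_0|>\eta'$ has probability at most $Ce^{-cn}$. As $T_n$ is bounded, this event does not contribute to (3.8) for small $h$.

On its complement, choose $z$ from a grid of mesh $1/n$ in $[b_0-\eta',b_0+\eta']$ so that $z\le X_{n-m:n}<z+1/n$. Then $\rho^+(z)\le1$. Apply Lemma 2.1 with $a=q(u(h,z))$ and sum over the grid. The complement contributes to $\mathbf Ee^{hnT_n}$ at most
$$
Cn\,e^{n\Lambda^\circ(h)}\max_{|z-b_0|\le\eta'}\bigl(1+hD(h,z)/M^\circ\bigr)^n .
$$
By (3.8) and Claim 1, $\max_{|z-b_0|\le\eta'}D(h,z)=0$. For $y<b_0$ we have $\bar F(y)\ge\beta>p(h,y)$. By (3.5), $D(h,\cdot)$ is therefore strictly increasing to the left of $b_0$, and Claim 2 follows.

**Claim 3.** *For $0<h<h_1$, the function $D(h,\cdot)$ has at most one zero in $[b_0,b_0+\eta]$.*

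Suppose that $z'<z''$ are two zeros. By Claim 1, $\partial_hD$ vanishes at both. Differentiating (3.5) in $h$ and integrating by parts, we get
$$
0=\partial_hD(h,z'')-\partial_hD(h,z')=-\int_{z'}^{z''}D(h,y)\,dy-\int_{z'}^{z''}e^{hy}\,\partial_hp(h,y)\,dy>0,
$$
which is impossible.

Thus for small $h>0$ there is a unique zero $z(h)$. It is continuous in $h$ by compactness, and it tends to $b_0$ as $h\to0$ by Claim 2. There are two cases, and the core alone decides which one occurs.

- *$D_0$ vanishes on a right neighborhood of $0$.* Claim 1 and (3.5) give $\bar F(b_0)\le p(h,b_0)<\beta$ for small $h>0$. So $Q=b_0$ on a right neighborhood of $1-\beta$.
- *$D_0(h)<0$ for arbitrarily small $h>0$.* For these $h$ we have $z(h)>b_0$, so the values of $z(\cdot)$ cover an interval $(b_0,b_0+\eta']$. By Claim 1, $Y$ satisfies (3.7) on $[b_0,b_0+\eta']$.

In the second case, given two laws, we can use the same $h_1$ and $\eta'$ for both. Uniqueness in (3.7) shows that their distribution functions agree on $[b_0,b_0+\eta')$. Their quantile functions are continuous at $1-\beta$, so they agree on a right neighborhood of that point. This gives (a), and the theorem is proved. $\square$

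### Proof of Theorem 1.3

Let $F=\Phi$ and $\gamma=1-\alpha-\beta$. For $h\in\mathbb R$ and $a<b$, put
$$
\Psi(h,a,b)=\alpha\log\frac{\Phi(a)}\alpha+\beta\log\frac{\bar\Phi(b)}\beta+\gamma\log\frac{\Phi(b-h)-\Phi(a-h)}\gamma+\frac{\gamma h^2}2 .
$$
The third term is concave in $(a,b)$ by Prékopa's theorem, and $(\log\Phi)''<0$. So the Hessian of $\Psi$ in $(a,b)$ is negative definite. Also, $\Psi\to-\infty$ at the boundary of $\{a<b\}$ and at infinity. Hence $\Psi(h,\cdot,\cdot)$ has a unique critical point, and $\widetilde\Lambda(h)=\max_{a<b}\Psi(h,a,b)$ is real-analytic on $\mathbb R$.

The equations of the critical point are (2.3) for the fractions $\alpha,\beta$, and the critical value is $\log M-h(\alpha a+\beta b)$. So $\widetilde\Lambda=\Lambda$ near zero.

Suppose that the zone is full. By (2.4) and (2.6), $n\Delta(h_n)\to0$ for every $h_n\to0$. An analytic function with this property vanishes identically. Thus $\widetilde\Lambda$ is a polynomial, and so is
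$$
\chi(h)=\widetilde\Lambda(h)-\frac{\gamma^2h^2}{2(\beta+\gamma)} .
$$

Let $h\to+\infty$. The choice $a=0$, $b=\gamma h/(\beta+\gamma)$ gives $\chi(h)\ge-C\log h$. On the other hand,
$$
\Psi\le C+\tfrac12\gamma h^2+\beta\log\bar\Phi(b)+\gamma\log\bar\Phi(h-b).
$$
We now use the inequalities
$$
\bar\Phi(y)\le\frac{e^{-(y^+)^2/2}}{1\vee y},\qquad b\vee(h-b)\ge\frac h2,\qquad \beta(b^+)^2+\gamma((h-b)^+)^2\ge\frac{\beta\gamma h^2}{\beta+\gamma}.
$$
They give $\chi(h)\le C-(\beta\wedge\gamma)\log h$. No polynomial satisfies both bounds. The theorem is proved. $\square$

### Proof of Theorem 1.4

Put $\nu_j=2^{-j-1}$ and start with $Q(r)=r-1/2$ on $[\nu_1,1-\nu_1]$. Suppose that $Q$ has been defined on $[\nu_j,1-\nu_j]$, satisfies $Q(1-r)=-Q(r)$, and is linear with positive slope near both ends.

This is a core with $\kappa=0$ and $d_\pm>0$. Continue it by Theorem 1.2(b) to $[\nu_j-\delta_j,1-\nu_j+\delta_j]$, where $0<\delta_j<\nu_j/2$. The continuation is symmetric by construction. Then continue $Q$ linearly and symmetrically to $[\nu_{j+1},1-\nu_{j+1}]$, with a positive slope so large that $Q(1-\nu_{j+1})\ge e^{1/\nu_{j+1}}$.

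The resulting law satisfies $\mathbf E|X_1|^p\ge\nu_je^{p/\nu_j}$ for all $j\ge2$. So it has no finite moment of positive order.

For each fixed $j$, the trimming numbers $\lfloor\nu_jn\rfloor$ give a full zone. Given $\varepsilon_n\to0$, choose an increasing sequence $n_j\ge j/\nu_j$ such that, with these trimming numbers, both ratios in (1.1) are within $1/j$ of $1$ for $n\ge n_j$ and $0\le x\le\varepsilon_n\sqrt n$. Set $k_n=m_n=\lfloor\nu_jn\rfloor$ for $n_j\le n<n_{j+1}$. Then $k_n\to\infty$, $k_n/n\to0$, and (1.1) holds in the required range. The theorem is proved. $\square$
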